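\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\predset}{\widehat{\mathcal{Y}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\UpperDelta}{\overline{\Delta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

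\title{Online Nonparametric Regression\\ without Minimax Duality or Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the minimax rates of Rakhlin and Sridharan for online regression with general convex losses. We fix a deterministic strategy of the adversary and randomize between two adjacent predictions at which its replies have slopes of opposite sign. The slopes then form a martingale difference sequence, and the covariates already lie on a binary tree. This removes the minimax theorem, symmetrization and contraction from the argument. One quadratic maximal inequality and one geometric series then give the upper bound for every degree of curvature and every entropy exponent. The proof needs only $\ell_2$ sequential entropy and yields slightly smaller logarithmic factors. We also include direct proofs of the matching lower bounds.
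\end{abstract}

\section{Introduction}

We consider a forecaster who plays $n$ rounds against Nature. In round $t$, Nature shows a covariate $x_t\in\X$, the forecaster announces a number $\pred_t\in\predset$, and Nature answers with an outcome $y_t\in\Y$. Given a loss $\ell$ and a nonempty class $\F$ of functions $\X\to\predset$, the forecaster wants to minimize the \emph{regret}
\begin{align}
\label{eq:regret}
\sum_{t=1}^n \ell(\pred_t,y_t)-\inf_{f\in\F}\sum_{t=1}^n \ell(f(x_t),y_t).
\end{align}
Rakhlin and Sridharan \cite{RS15} determined how the best achievable regret depends on the sequential entropy of $\F$ and on the curvature of $\ell$. Their main result, \cite[Theorem 10]{RS15}, has the following form.

\begin{corollary}[Informal]
Let the loss be convex and Lipschitz, and let the sequential entropy of $\F$ at scale $\beta$ be $\widetilde{\mathcal O}(\beta^{-p})$. Up to logarithmic factors, the minimax regret per round is at most
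\begin{itemize}
\item $n^{-1/2}$ for $p\le 2$, and $n^{-1/p}$ for $p>2$;
\item $n^{-r/(2(r-1)+p)}$ for $p<2$, if the loss is uniformly convex of order $r\ge2$.
\end{itemize}
\end{corollary}

The obstacle in proving this is that sequential entropy only provides a cover after a \emph{binary} tree of covariates has been fixed, and the game comes with no such tree. The proof in \cite{RS15} produces one in stages. A minimax theorem, applied in every round, turns Nature into a stochastic process. That process is symmetrized with a tangent sequence, and its slopes are then contracted to signs.

Our observation is that the forecaster can produce the tree directly. Fix a deterministic strategy of Nature. As the prediction moves along a fine grid, the slope of the loss at Nature's reply either changes sign or points to a harmless endpoint. If the forecaster tosses a biased coin between the two grid points at a sign change, the slope has mean zero. Since one coin is tossed per round and nothing else is random, the covariates form a binary tree.

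We also shorten the chaining that follows. Every link of the chain receives a quadratic offset, whatever the value of $r$. Curvature is used just once, to pay for the offset of the coarsest link. There is then no need for convex conjugates, modified covers, or a separate argument for the slow rates.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:upper} and~\ref{sec:lower} state the lemmas behind the upper and lower bounds, and Section~\ref{sec:rates} states the rates. Section~\ref{sec:related} compares the argument with earlier ones. All proofs are in Appendix~\ref{sec:proofs}, and none of them invokes a result from the online learning literature.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Assumptions and Definitions}

The prediction set $\predset\subseteq\reals$ is an interval, not necessarily closed or bounded (Remark~\ref{rem:interval} treats other sets). We fix $G>0$, $K\ge0$, $r\ge2$ and subgradients $\partial\ell(a,y)$ such that, for all $a,b\in\predset$ and $y\in\Y$,
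\begin{align}
\label{eq:loss}
|\partial\ell(a,y)|\le G,\qquad
\ell(a,y)-\ell(b,y)\le \partial\ell(a,y)\,(a-b)-K|a-b|^r .
\end{align}
The second inequality is the hypothesis $\underline{\Delta}(t)\ge K|t|^r$ of \cite{RS15}. For $K=0$ it is ordinary convexity. The width of the class is
$$D=\sup_{x\in\X}\ \sup_{f,f'\in\F}|f(x)-f'(x)| .$$

\subsection{Minimax Formulation}
\label{sec:minimax}

The value of the game is
\begin{align*}
V_n=\sup_{x_1}\inf_{\pred_1}\sup_{y_1}\cdots\sup_{x_n}\inf_{\pred_n}\sup_{y_n}
\left\{\sum_{t=1}^n \ell(\pred_t,y_t)-\inf_{f\in\F}\sum_{t=1}^n \ell(f(x_t),y_t)\right\}.
\end{align*}
Suppose $v<V_n$. At each supremum Nature has a move that keeps the value of the remaining expression above $v$, and no move at an infimum can lower that value. Thus Nature has a \emph{deterministic} strategy, with $x_t$ a function of $\pred_{1:t-1}$ and $y_t$ a function of $\pred_{1:t}$, under which every sequence of predictions has regret above $v$. In the same way, if $v>V_n$, the forecaster has a deterministic strategy whose regret is always below $v$. Neither statement exchanges a supremum with an infimum.

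\subsection{Sequential Complexities}

A \emph{tree} $\x$ of depth $n$ is a sequence of functions $\x_1,\ldots,\x_n$ of a path $\epsilon\in\{\pm1\}^n$, where $\x_t$ depends only on $\epsilon_{1:t-1}$. We usually omit the path, and we write $f(\x)$ for the tree $(f(\x_t))_{t\le n}$. For real sequences, and for real-valued trees along a path, we use the normalized notation
$$\ip{g}{\w}=\frac1n\sum_{t=1}^n g_t\w_t,\qquad \norm{\w}^2=\ip{\w}{\w}.$$

\begin{definition}[\cite{RST15b}]
A set $C$ of real-valued trees is a \emph{$\beta$-cover} of $\F$ on an $\X$-valued tree $\x$ if, for every $f\in\F$ and every path, some $\bv\in C$ satisfies $\norm{f(\x)-\bv}\le\beta$ along that path. Let $\cN_2(\beta,\F,n)$ be the supremum over $\x$ of the least size of a $\beta$-cover. Define $\cN_\infty(\beta,\F,n)$ likewise, with $\max_t|f(\x_t)-\bv_t|$ in place of the norm.
\end{definition}

We write $H(\beta)=\log\cN_2(\beta,\F,n)$. This function is nonincreasing and is at most $\log\cN_\infty(\beta,\F,n)$.

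\section{Upper Bounds}
\label{sec:upper}

In this section $D$ is finite, as the entropy hypotheses of Section~\ref{sec:rates} will guarantee. The first lemma passes from the game to a martingale on a binary tree. Its parameter $\delta$ is the mesh of the grid, which can be taken as small as we like at no cost.

\begin{lemma}
\label{lem:tree}
Let $v<V_n$ and $\delta>0$. There are an $\X$-valued tree $\x$, a real-valued tree $\bmu$, a random path $\epsilon$, and variables $g_t=g_t(\epsilon_{1:t})\in[-G,G]$ with $\En[g_t\mid\epsilon_{1:t-1}]=0$, such that $\norm{\bmu-f(\x)}\le D$ for all $f\in\F$ and
$$\frac vn\le \En\sup_{f\in\F}\Big\{\ip{g}{\bmu-f(\x)}-K\big(\norm{\bmu-f(\x)}-\delta\big)_+^r\Big\}+2G\delta .$$
\end{lemma}

The signs $\epsilon_t$ may be biased and dependent. This does no harm, because a cover is valid on every path and the next inequality needs only bounded martingale differences. It is the offset maximal inequality of \cite{RS14}, and it is the only probabilistic estimate in the upper bound.

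\begin{lemma}
\label{lem:finite}
Let $g$ be as in Lemma~\ref{lem:tree}. For every nonempty finite set $W$ of real-valued trees and every $\lambda>0$,
$$\En\max_{\w\in W}\big\{\ip{g}{\w}-\lambda\norm{\w}^2\big\}\le\frac{G^2\log|W|}{2\lambda n}.$$
\end{lemma}

Applying it along a chain of covers gives one bound for curved and flat losses alike.

\begin{lemma}
\label{lem:chain}
Let $\gamma>0$, $J\ge0$ and $\beta_j=2^{-j}\gamma$. Let $0<h_0\le\cdots\le h_J$ satisfy $H(\beta_j)\le nh_j^2$ for $j<J$, and $h_J\ge1$. If
\begin{align}
\label{eq:start}
\gamma\ge D\qquad\text{or}\qquad K\gamma^{r-1}\ge Gh_0,
\end{align}
then
$$\frac1nV_n\le 10\,G\sum_{j=0}^J\beta_jh_j .$$
\end{lemma}

The parameters $K$ and $r$ appear only in \eqref{eq:start}: curvature lets the chain start below the width of the class. This helps when the coarse scales dominate the sum and does not help when the fine scales do, which explains the transition at $p=2$.

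\section{Lower Bounds}
\label{sec:lower}

For the lower bounds the loss need only be convex. As in \cite{RS15}, fix $R>0$ and a set $S\subseteq\predset$ such that each $\kappa\in S$ has two outcomes $y_\epsilon(\kappa)$, $\epsilon=\pm1$, with $\partial\ell(\kappa,y_\epsilon(\kappa))=-\epsilon R$. The error of linearizing the loss at $\kappa$ is
$$\UpperDelta_\kappa(u)=\max_{\epsilon=\pm1}\big\{\ell(\kappa+u,y_\epsilon(\kappa))-\ell(\kappa,y_\epsilon(\kappa))+\epsilon Ru\big\}.$$
The next statement is \cite[Lemma 6]{RS15}. It too can be proved without duality.

\begin{lemma}
\label{lem:lower}
For every $\X$-valued tree $\x$, every $S$-valued tree $\bmu$, and a uniformly random path $\epsilon$,
$$V_n\ge\En\sup_{f\in\F}\sum_{t=1}^n\Big[R\epsilon_t\big(f(\x_t)-\bmu_t\big)-\UpperDelta_{\bmu_t}\big(f(\x_t)-\bmu_t\big)\Big].$$
\end{lemma}

\begin{definition}[\cite{RST15b}]
The class $\F$ \emph{$\beta$-shatters} $\x$ with \emph{witness} $\bmu$ if, on every path, some $f\in\F$ satisfies $\epsilon_t(f(\x_t)-\bmu_t)\ge\beta/2$ for all $t$. The largest depth of a $\beta$-shattered tree is $\fat_\beta(\F)$.
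\end{definition}

For $p<2$, the lower bound of \cite{RS15} holds for an enlargement of the given class. We use an explicit enlargement that does not depend on $n$. Take $\kappa\in S$ with $[\kappa-\frac12,\kappa+\frac12]\subseteq\predset$ and distinct points\footnote{If a bounded class has $\fat_\beta\ge\beta^{-p}$ for all small $\beta$, then $\X$ is infinite. Indeed, the $2^{\fat_\beta}$ shattering functions are $\beta$-separated in the supremum norm, which for finite $\X$ forces $\fat_\beta=\mathcal O(\log(1/\beta))$.} $z_1,z_2,\ldots\in\X$, and define the box
$$\cB=\big\{f:\ |f(z_i)-\kappa|\le\tfrac12 i^{-1/p}\text{ for all }i,\text{ and }f=\kappa\text{ elsewhere}\big\}.$$
For $\beta\le1$ it satisfies
$$\fat_\beta(\cB)\ge\lfloor\beta^{-p}\rfloor,\qquad \log\cN_\infty(\beta,\cB,n)\le\beta^{-p}\log(1/\beta).$$
Indeed, the points $z_i$ with $i\le\beta^{-p}$ are shattered with witness $\kappa$. A cover needs at most $\lceil1/(2\beta)\rceil\le1/\beta$ values at each of them, and only the value $\kappa$ elsewhere. In particular, adjoining $\cB$ to a class preserves an entropy bound of order $\beta^{-p}\log(n/\beta)$.

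\section{Minimax Rates}
\label{sec:rates}

Throughout, $\sigma=2(r-1)+p$, and $c_p$ denotes a constant that depends only on $p$. A negative power of $K=0$ is read as $+\infty$.

\begin{theorem}
\label{thm:upper}
Assume \eqref{eq:loss}. Let $A,p>0$, and suppose that $H(\beta)\le A\beta^{-p}$ for all $\beta>(A/n)^{1/p}$. Then
$$\frac1nV_n\le c_p\cdot
\begin{cases}
\min\Big\{(A/n)^{\frac r\sigma}\,G^{\frac{2r}\sigma}K^{-\frac{2-p}\sigma},\ \ GD^{1-\frac p2}(A/n)^{\frac12}\Big\} & \text{if } p<2,\\[1ex]
G\,(A/n)^{1/2}\log(2n) & \text{if } p=2,\\[1ex]
G\,(A/n)^{1/p} & \text{if } p>2.
\end{cases}$$
\end{theorem}

The main theorem of \cite{RS15} follows by taking $A$ of order $\log n$.

\begin{corollary}[{\cite[Theorem 10]{RS15}}]
\label{cor:main}
Assume \eqref{eq:loss}. Let $n\ge2$ and $p>0$, and suppose that $\log\cN_\infty(\beta,\F,n)\le\beta^{-p}\log(n/\beta)$ whenever the right-hand side is nonnegative, that is, for $0<\beta\le n$. If $p<2$, then
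$$\frac1nV_n\le\min\Big\{c_p\,n^{-\frac r\sigma}G^{\frac{2r}\sigma}K^{-\frac{2-p}\sigma}\log n,\ \ c_\F\,G\,n^{-1/2}\log^{1/2}n\Big\},$$
where $c_\F=c_p\sup_{f\in\F}|f|_\infty^{1-p/2}$. If $p>2$, then
$$\frac1nV_n\le c_p\,G\,n^{-1/p}\log^{1/2}n .$$
For $p=2$ the last bound holds with one more factor of $\log n$.
\end{corollary}

Theorem~\ref{thm:upper} gives a little more. It replaces $\log n$ by $\log^{r/\sigma}n$ in the fast rate and $\log^{1/2}n$ by $\log^{1/p}n$ for $p>2$. It also uses $\ell_2$ covers for every $r$, whereas the fast rate in \cite{RS14,RS15} allows them only for $r=2$.

We turn to the matching lower bounds. In the next statement $K$ bounds the curvature from above.

\begin{theorem}[{cf.\ \cite[Theorem 11]{RS15}}]
\label{thm:lower}
In the setting of Section~\ref{sec:lower}, the following hold.
\begin{enumerate}
\item[(i)] Let $p\in(0,2)$ and $r\ge2$, and suppose $\UpperDelta_\kappa(\beta/2)\le K\beta^r$ for $0<\beta\le1$. For every class $\F\supseteq\cB$ and every $n\ge(K/R)^{p/(r-1)}$,
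$$\frac1nV_n\ge10^{-3}\min\Big\{n^{-\frac r\sigma}R^{\frac{2r}\sigma}K^{-\frac{2-p}\sigma},\ \ Rn^{-1/2}\Big\}.$$
\item[(ii)] Let $p>0$. Suppose $\fat_\beta(\F)\ge\beta^{-p}$ for $0<\beta\le1$, with $S$-valued witnesses, and $\UpperDelta_\kappa(f(x)-\kappa)\le\frac R2|f(x)-\kappa|$ for all $f\in\F$, $x\in\X$ and $\kappa\in S$. Then $\frac1nV_n\ge\frac R4n^{-1/p}$.
\end{enumerate}
\end{theorem}

\subsection{Absolute loss and square loss}

Suppose $H(\beta)\le\beta^{-p}$, so that we may take $A=1$. The absolute loss satisfies \eqref{eq:loss} with $G=1$ and $K=0$, and Theorem~\ref{thm:upper} gives the rate $n^{-1/2}$ for $p<2$. The square loss on $\Y=\predset=[-B,B]$ satisfies \eqref{eq:loss} with $G=4B$, $K=1$ and $r=2$, and the rate improves to $n^{-2/(2+p)}$. For $p>2$ both rates are $n^{-1/p}$. None of these bounds has a logarithmic factor.

\subsection{Remarks: the hypotheses}

\begin{remark}
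\label{rem:interval}
The paper \cite{RS15} does not say explicitly that $\predset$ is an interval. It assumes that \eqref{eq:loss} holds for any subgradient and that every expected loss attains its minimum over $\reals$ in $\predset$. For $K>0$, this setting reduces to that of an interval, as we check at the end of the appendix. For $K=0$, the theorem can fail if $\predset$ is not an interval: the absolute loss with $\Y=\predset=\{0,1\}$ and the two constant functions has $V_n\ge n/2$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} states conditions that the proofs in \cite{RS15} use but the statement there omits. These are room around $\kappa$, witnesses in $S$, and a horizon at least as long as the shattered tree. Some condition on $n$ is necessary. For $\ell(a,y)=Ka^2-Rya$ with $y=\pm1$, predicting $0$ gives $V_n/n\le R^2/(4K)$, which is below the bound in (i) for fixed $n$ and large $K$.

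The constant in (ii) is printed as $R/2$ in \cite{RS15}, but the computation there gives $R/4$, and this cannot be raised. To see this, take $\ell(a,y)=\max\{-ya,-ya/2\}$ with $y=\pm1$, $S=\{0\}$, $R=1$, and $\F=[-\frac12,\frac12]^\X$ with $\X$ infinite. Predicting $0$ gives $V_1\le1/4$.
\end{remark}

\section{Discussion and Related Work}
\label{sec:related}

The analysis of regret through minimax duality was developed by Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR09}. Rakhlin, Sridharan and Tewari \cite{RST15a,RST15b} added sequential symmetrization and sequential covers. Rakhlin and Sridharan introduced the offset for the square loss in \cite{RS14} and treated general losses in \cite{RS15}. Theirs is the only earlier proof of Corollary~\ref{cor:main} in full generality that we know of. The two arguments compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.52\textwidth}|p{0.38\textwidth}}
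In \cite{RS15} & Here\\ \hline
A minimax theorem in each round, Bayes predictions, symmetrization with a tangent sequence, and contraction of the slopes (Lemma 3 there) & A sign change in a finite list of numbers\\
Two maximal inequalities, one involving a convex conjugate (Lemma 4 there) & One quadratic maximal inequality\\
Soft thresholding of an $\ell_\infty$ cover (Lemma 5 there) & The triangle inequality\\
Optimization over three parameters & The starting scale, read off from \eqref{eq:start}\\
Two theorems from \cite{RST15a,RST15b} for the slow rate and for $p\ge2$ & The same geometric series as for the fast rate
\end{tabular}
\end{center}

We keep three ideas from the earlier proofs: linearizing the loss while retaining its curvature, the offset inequality of Lemma~\ref{lem:finite}, and Dudley's chaining \cite{Dudley67} started at a critical scale. Offsets at several scales also occur in the optimistic bounds of \cite{RS14}. Our lower bounds follow the two-point construction and the blocking argument of \cite{RS15}. For the square loss, Jia, Polyanskiy and Rakhlin \cite{JPR25} prove lower bounds that hold without enlarging the class.

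Randomizing between adjacent forecasts at a sign change is a device from calibration, due to Foster \cite{Foster99} and developed as forecast hedging by Foster and Hart \cite{FH21}. Defensive forecasting \cite{VTS05} is its continuous relative. Okoroafor, Kleinberg and Kim \cite{OKK25} use the device for omniprediction, where infinite classes are handled by a separate online learner. In these works the function that changes sign is built from past errors. We apply the device to the replies of a fixed adversary, and we use the fact that two-point randomization generates exactly the kind of tree on which sequential covers are defined. Playing against a known opponent is also the idea of Hart's proof of calibration \cite{Hart22}, where the opponent is randomized and is supplied by the minimax theorem.

A different line of work builds forecasters by chaining. Gaillard and Gerchinovitz \cite{GG15} obtain the square-loss rate for $p<2$ under a bound on metric entropy in the supremum norm, which is a stronger hypothesis than ours. Further algorithms for Lipschitz and H\"older classes appear in \cite{CGGG17,LGW24}. Our argument, like the proof of the rates in \cite{RS15}, bounds the value of the game and does not provide an efficient algorithm.

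\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tree}}]
Fix a deterministic strategy of Nature that forces regret above $v$ (Section~\ref{sec:minimax}). We construct the trees by induction on $t$. Suppose $\epsilon_{1:t-1}$ has determined $\pred_{1:t-1}$, and let $\x_t$ be the covariate that Nature then plays.

The convex hull $I$ of $\{f(\x_t):f\in\F\}$ is a subinterval of $\predset$ of length at most $D$. Choose $a_0\le\cdots\le a_m$ in $I$, with $m\ge1$, with gaps at most $\delta$, and with $I\subseteq[a_0-\delta,a_m+\delta]$. Let $d_i=\partial\ell(a_i,y(a_i))$, where $y(a)$ is Nature's reply to the prediction $a$. Adjust the two end slopes by setting
$$b_0=\min\{d_0,0\},\qquad b_m=\max\{d_m,0\},\qquad b_i=d_i\quad(0<i<m).$$
Every $z\in I$ has $a_0-z\le\delta$ and $z-a_m\le\delta$, so
\begin{align}
\label{eq:ends}
(d_i-b_i)(a_i-z)\le G\delta\qquad\text{for all } i \text{ and all } z\in I .
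\end{align}
Since $b_0\le0\le b_m$, some $k$ satisfies $b_k\le0\le b_{k+1}$. Put $\bmu_t=a_k$ and
$$(\pred_t,g_t)=\begin{cases}(a_k,b_k)&\text{if }\epsilon_t=-1,\\ (a_{k+1},b_{k+1})&\text{if }\epsilon_t=+1.\end{cases}$$
Choose the conditional law of $\epsilon_t$ so that $g_t$ has mean zero. We continue the construction on both branches, even if one has probability zero. Then $\x$ and $\bmu$ are trees, and $|\bmu_t-f(\x_t)|\le D$ because $\bmu_t\in I$.

On every path and for every $f\in\F$, the inequalities \eqref{eq:loss}, \eqref{eq:ends} and $|\pred_t-\bmu_t|\le\delta$ give
$$\ell(\pred_t,y_t)-\ell(f(\x_t),y_t)\le g_t\big(\bmu_t-f(\x_t)\big)-K|\pred_t-f(\x_t)|^r+2G\delta .$$
Average over $t$. Since $r\ge2$, Jensen's inequality and the triangle inequality give
$$\frac1n\sum_{t=1}^n|\pred_t-f(\x_t)|^r\ge\norm{\pred-f(\x)}^r\ge\big(\norm{\bmu-f(\x)}-\delta\big)_+^r .$$
The regret exceeds $v$ on every path, so the lemma follows by taking the supremum over $f$ and then the expectation.
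\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:finite}}]
Let $\eta=2\lambda/G^2$. Given $\epsilon_{1:t-1}$, the value $\w_t$ is fixed and $g_t\in[-G,G]$ has mean zero. By convexity of the exponential,
$$\En\big[e^{\eta g_t\w_t}\mid\epsilon_{1:t-1}\big]\le\cosh(\eta G\w_t)\le e^{\eta^2G^2\w_t^2/2}=e^{\eta\lambda\w_t^2}.$$
Iterating over $t$ gives $\En\exp\{\eta n(\ip{g}{\w}-\lambda\norm{\w}^2)\}\le1$ for each $\w\in W$. If $Z$ is the maximum in the statement, then $e^{\eta n\En Z}\le\En e^{\eta nZ}\le|W|$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
Apply Lemma~\ref{lem:tree} with $v<V_n$ and $\delta\le\gamma$. Let $C_{-1}=\{\bmu\}$, and for $0\le j<J$ let $C_j$ be a smallest $\beta_j$-cover of $\F$ on $\x$. Fix a path and $f\in\F$. Put $\bv^{-1}=\bmu$ and $\bv^J=f(\x)$, and for $0\le j<J$ pick $\bv^j\in C_j$ with $\norm{f(\x)-\bv^j}\le\beta_j$. The links $\w^j=\bv^{j-1}-\bv^j$ add up to $\bmu-f(\x)$. With $\lambda_j=Gh_j/(9\beta_j)$, write
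\begin{align}
\label{eq:split}
\ip{g}{\bmu-f(\x)}=\sum_{j=0}^J\Big(\ip{g}{\w^j}-\lambda_j\norm{\w^j}^2\Big)+\sum_{j=0}^J\lambda_j\norm{\w^j}^2 .
\end{align}

\emph{The first sum.} For $j<J$, the link $\w^j$ lies in the fixed set $C_{j-1}-C_j$, which has at most $\exp(2nh_j^2)$ elements. By Lemma~\ref{lem:finite}, the expected supremum over $f$ of the $j$-th term is at most $G^2h_j^2/\lambda_j=9G\beta_jh_j$. The same bound holds for $j=J$, because that term is at most $G\norm{\w^J}-\lambda_J\norm{\w^J}^2\le G^2/(4\lambda_J)$ and $h_J\ge1$.

\emph{The second sum.} For $j\ge1$ we have $\norm{\w^j}\le\beta_{j-1}+\beta_j=3\beta_j$, so $\lambda_j\norm{\w^j}^2\le G\beta_jh_j$. For $j=0$, let $u=(\norm{\bmu-f(\x)}-\delta)_+\le D$. Then $\norm{\w^0}\le u+2\gamma\le3\max\{u,\gamma\}$, and so
$$\lambda_0\norm{\w^0}^2\le\frac{Gh_0}{\gamma}\max\{u,\gamma\}^2\le G\gamma h_0+Ku^r .$$
The last step is clear if $u\le\gamma$. If $u>\gamma$, then $\gamma<D$, and \eqref{eq:start} gives $Gh_0/\gamma\le K\gamma^{r-2}\le Ku^{r-2}$.

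Now insert \eqref{eq:split} into Lemma~\ref{lem:tree}. The terms $Ku^r$ cancel, leaving $v/n\le10G\sum_j\beta_jh_j+2G\delta$. Let $\delta\downarrow0$ and $v\uparrow V_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $\rho=(A/n)^{1/p}$. At $\beta=(2n)^{1/p}\rho$ we have $H(\beta)\le\frac12<\log2$, so a single tree covers $\F$ on any constant tree of covariates. Hence $D\le2(2n)^{1/p}\rho<\infty$.

In Lemma~\ref{lem:chain}, take $h_j=(\rho/\beta_j)^{p/2}$ and let $J\ge0$ be the first index with $\beta_J\le\rho$. Then $H(\beta_j)\le A\beta_j^{-p}=nh_j^2$ for $j<J$, and $h_J\ge1$. Condition \eqref{eq:start} reads
$$\gamma\ge\gamma_*:=\min\Big\{D,\ \Big(\frac{G^2A}{K^2n}\Big)^{1/\sigma}\Big\}.$$
For every such $\gamma>0$ we obtain
\begin{align}
\label{eq:series}
\frac1nV_n\le10\,G\rho^{p/2}\sum_{j=0}^J\beta_j^{1-p/2}.
\end{align}

If $p<2$, the sum is at most $\gamma^{1-p/2}/(1-2^{p/2-1})$. Letting $\gamma\downarrow\gamma_*$ gives $V_n/n\le c_pG(A/n)^{1/2}\gamma_*^{1-p/2}$. This is the stated minimum, since $\frac12+\frac{2-p}{2\sigma}=\frac r\sigma$.

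If $p\ge2$, take $\gamma=2^J\rho$ with $J=\lceil\log_2(4n)\rceil$, so that $\gamma\ge D$. The right-hand side of \eqref{eq:series} is then $10G\rho\sum_{i=0}^J2^{-i(p/2-1)}$. This is at most $c_pG\rho$ for $p>2$ and equals $10(J+1)G\rho$ for $p=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
Let $A=(2+1/p)\log n\ge1$. If $(A/n)^{1/p}<\beta\le n$, then $\log(n/\beta)\le A$. If $\beta>n$, then $H(\beta)\le H(n)=0$. So Theorem~\ref{thm:upper} applies. It remains to note that $A^{r/\sigma}\le A$, that $A^{1/p}\le A^{1/2}$ for $p\ge2$, and that $D\le2\sup_{f\in\F}|f|_\infty$.
\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the lower bounds and Remark~\ref{rem:interval}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:lower}}]
Let $v>V_n$, and take a deterministic forecaster whose regret is always below $v$. Run it on the covariates $\x_t$ and the outcomes $y_t=y_{\epsilon_t}(\bmu_t)$. By convexity and the definition of $\UpperDelta$,
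$$\ell(\pred_t,y_t)-\ell(f(\x_t),y_t)\ge R\epsilon_t\big(f(\x_t)-\bmu_t\big)-\UpperDelta_{\bmu_t}\big(f(\x_t)-\bmu_t\big)-R\epsilon_t(\pred_t-\bmu_t).$$
The last term does not involve $f$ and has mean zero. Sum over $t$, take the supremum over $f$ and the expectation, and let $v\downarrow V_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(i) Put
$$\beta=\min\Big\{1,\ \Big(\frac{R^2}{K^2n}\Big)^{1/\sigma}\Big\},\qquad d=\lfloor\beta^{-p}\rfloor,\qquad M=R\beta^{1-p/2}n^{-1/2}.$$
Then $M$ is the minimum in the statement, and $K\beta^r\le M$. Also $d\ge\beta^{-p}/2$, and the condition on $n$ gives $d\le n$.

In Lemma~\ref{lem:lower}, let $\bmu\equiv\kappa$ and let $\x$ cycle through $z_1,\ldots,z_d$. Let $T_i$ be the sum of the signs in the $k_i\ge n/(2d)$ rounds that show $z_i$. Since $\En T_i^2=k_i$ and $\En T_i^4\le3k_i^2$, H\"older's inequality gives $\En(T_i)_+=\frac12\En|T_i|\ge\frac12\sqrt{k_i/3}$. Let $\alpha=\beta/28$, and choose the function in $\cB$ that equals $\kappa+\alpha/2$ at the points $z_i$ with $T_i>0$ and equals $\kappa$ elsewhere. This gives
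$$\frac1nV_n\ge\frac{R\alpha}{2n}\sum_{i=1}^d\En(T_i)_+-K\alpha^r\ge R\alpha\sqrt{\frac d{96n}}-K\alpha^r\ge\frac M{28\cdot14}-\frac M{28^2}=\frac M{784}.$$

(ii) Let $\beta=n^{-1/p}$. Apply Lemma~\ref{lem:lower} to a $\beta$-shattered tree of depth $n$ and its witness $\bmu$. On each path, the shattering function makes every summand at least $\frac R2|f(\x_t)-\bmu_t|\ge R\beta/4$.
\end{proof}

\begin{proof}[\textbf{Proof of the reduction in Remark~\ref{rem:interval}}]
Let $K>0$. For a finitely supported law $P$ on $\Y$, let $m_P\in\predset$ minimize the convex function $L_P=\En_P\,\ell(\cdot,y)$ over $\reals$. Some choice of subgradients at $m_P$ has $P$-mean zero, so \eqref{eq:loss} gives $L_P(m_Q)-L_P(m_P)\ge K|m_P-m_Q|^r$ for any other such law $Q$. Adding the same inequality with $P$ and $Q$ exchanged gives
$$2K|m_P-m_Q|^r\le G\,|m_P-m_Q|\sum_y|P(y)-Q(y)| .$$
Thus $P\mapsto m_P$ is continuous, and its range $I\subseteq\predset$ is an interval.

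This interval contains a minimizer of every $\ell(\cdot,y)$. Projecting the values of $\F$ onto its closure $\overline I$ therefore increases no loss, and it increases neither $D$ nor the covering numbers. Condition \eqref{eq:loss} extends to $\overline I$ by taking limits of subgradients. Since the loss is Lipschitz, predictions in $\overline I$ can be replaced by predictions in $I$ at arbitrarily small cost. So $V_n$ is at most the value of the game with prediction interval $\overline I$ and the projected class, to which Theorem~\ref{thm:upper} applies.
\end{proof}

\end{document}
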